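# Minimax Bidding and Experimentation for Multi-layer Auctions with Randomly Routed Bids

Claude

*Autonomous unpublished manuscript*

## Abstract

Display ads are commonly sold through two layers of first-price auctions. A bidder learns whether it won the final auction, but it sees competing bids only from the exchange it used. We determine what this partial view is worth when each competing bid is routed through that exchange independently with probability $p$, and the exchange reports its $k$ highest competing bids. The bids themselves may be arbitrarily correlated and chosen adaptively. Consider $T$ auctions and classes of at most $e^d$ contextual bidding policies, where $\log T\le d\le T$. For fixed $p$ and $k\ge C_p\log^2T$, the minimax regret is $T^{\alpha}d^{1-\alpha}$ up to logarithmic factors, where

$$\alpha=\frac{2-3p}{3-4p}\ \text{ if } p<\tfrac12,\qquad \alpha=\frac12\ \text{ if } p\ge\tfrac12 .$$

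This rate remains attainable when $p$ is only a known lower bound on the routing probability. In contrast, the exponent of $T$ is $2/3$ for every $p<1$ if $k=o(\log T)$, which includes the usual report of the highest competing bid. For i.i.d. auctions, known $p$ and $k\ge C_p\log^2T$, we also determine, up to logarithmic factors, how many auctions are needed to select a near-optimal policy from an online experiment and from the logs of a fixed policy. The two exponents agree exactly when $p\ge1/2$.

## 1 Introduction

Advertisers buy display impressions through demand-side platforms (DSPs), which bid for them in first-price auctions. The winner pays its own bid, so a DSP must learn how low it can bid and still win. The speed of this learning depends on the feedback. With only a win/loss label, the worst-case regret over $T$ auctions is of order $T^{2/3}$. If the highest competing bid is revealed, it is of order $\sqrt T$ [3, 11, 15].

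Si et al. [20] pointed out that neither description fits header bidding. A DSP bids in one exchange, several exchanges forward their best bids, and a header auction decides the winner. The DSP sees the final outcome, but the competing bid that its exchange reports is only a lower bound on the price to beat. Si et al. combined the two signals in a parametric model and measured a cost reduction in an online A/B test. They also observed that historical logs do not say whether a different bid would have won, which obstructs offline evaluation.

Their work raises a basic question. Can the bids in one exchange teach a DSP about the exchanges it never sees, and if so, how fast?

We answer this question when the exchange receives a random sample of the competitors. Each competing bid passes through the DSP's exchange with probability $p$, which we call the exchange's *share*. The exchange reports its $k$ highest competing bids, and we call $k$ the *depth*. No model is imposed on the bids. The answer has a phase transition at $p=1/2$. With polylogarithmic depth, an exchange that sees half of the bids is as useful, up to logarithmic factors, as revealing the overall highest bid. Below one half, the exponent varies continuously with the share, as Table 1 shows.

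Table 1: Minimax rates under random routing with known share and depth $k\ge C_p\log^2T$, omitting logarithmic factors and the dependence on the policy class

| Share $p$ | Regret | Auctions needed for accuracy $\Delta$, online | Auctions needed for accuracy $\Delta$, from logs |
|---|---|---|---|
| $p\ge 1/2$ | $T^{1/2}$ | $\Delta^{-2}$ | $\Delta^{-2}$ |
| $1/3$ | $T^{3/5}$ | $\Delta^{-5/2}$ | $\Delta^{-4}$ |
| $1/4$ | $T^{5/8}$ | $\Delta^{-8/3}$ | $\Delta^{-6}$ |
| any $p<1/2$ | $T^{(2-3p)/(3-4p)}$ | $\Delta^{-(3-4p)/(1-p)}$ | $\Delta^{-2(1-p)/p}$ |

Our contributions, all under random routing, are the following.

(1) We give an algorithm that attains the regret in Table 1 against any finite class of contextual policies, with adversarial features, values and competing bids. It smooths the win/loss labels and removes the smoothing bias with a signed combination of the reported bids. A second algorithm needs only a lower bound $p_0$ on the share and attains the rate for $p_0$.

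(2) We prove matching lower bounds, using i.i.d. auctions with correlated competitors. We also show that depth $o(\log T)$ leaves the exponent at $2/3$ for every $p<1$. In particular, reporting only the highest competing bid does not improve the worst-case exponent.

(3) For i.i.d. auctions, we prove that the sample sizes in Table 1 are necessary and sufficient for selecting a near-optimal policy. Online experimentation improves the exponent precisely when $p<1/2$.

Section 2 introduces the model. Section 3 develops the algorithms, and Section 4 gives the lower bounds. Section 5 compares online experiments with offline logs, and Section 6 concludes. The longer proofs are collected in Appendix A.

### 1.1 Related Work

Kleinberg and Leighton [15] established the $T^{2/3}$ rate for posted prices, and Balseiro et al. [3] obtained it for first-price bidding with binary feedback and i.i.d. competing bids. Han et al. [11, 12] obtained $\sqrt T$ rates when the highest competing bid or the winning bid is revealed. Cesa-Bianchi et al. [5] classified several disclosure rules for a bidder with unknown values and found the rates $\sqrt T$, $T^{2/3}$ and $T$. Zhang et al. [21] studied hints that arrive before the auction. Foscari et al. [8] studied reports inflated by an independent shill bid with known distribution. Their rates interpolate between $\sqrt T$ and $T^{2/3}$ as informative reports become rare. These papers concern a single auction layer. Jauvion et al. [13] studied learning in header bidding from the intermediary's side. Intermediate exponents are known to occur in general partial monitoring [17], but we know of no earlier regret characterization for reports from a random subset of the competitors.

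Inferring from a thinned sample whether any bid exceeds a threshold is an instance of lossy population recovery [7, 18], a relative of the unseen species problem [10]. Polyanskiy et al. [19] showed that its sample complexity at accuracy $\Delta$ is $\Delta^{-2\max\{1,(1-p)/p\}}$ up to logarithmic factors; see also De et al. [6]. The threshold $1/2$ and the complex-analytic method behind our Proposition 1 and Lemma 3 come from this literature. The last column of Table 1 is their rate transferred to policy selection. Our new exponents are those in the regret and online columns, which arise from the interaction of thinned reports with win/loss labels at chosen bids.

Our first algorithm builds on Exp4 [2] and on kernel smoothing for bandits [4, 16]. The second uses the test-and-eliminate idea of Jiang et al. [14] with a standard determinant argument [1]. Our lower bounds plant a perturbation in a constant-surplus distribution, following [15].

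## 2 Preliminaries on Multi-layer Auctions and Regret

The DSP bids through Exchange 1. Each exchange forwards its highest bid to the header auction, and ties favor the DSP. Round $t=1,\dots,T$ proceeds as follows.

1. The environment chooses features $X_t$, a value $U_t\in[0,1]$, and competing bids $1\ge V_{t,1}\ge\dots\ge V_{t,n_t}\ge0$, with $1\le n_t<\infty$. These may depend on the entire past. The DSP sees only $(X_t,U_t)$.
2. The DSP bids $b_t\in[0,U_t]$ and earns $S_t(b_t)$, where $S_t(b)=(U_t-b)\,\mathbb I\{b\ge V_{t,1}\}$.
3. The DSP observes $I_t=\mathbb I\{b_t\ge V_{t,1}\}$ and the $k$ highest competing bids $Y_{t,1}\ge\dots\ge Y_{t,k}$ in Exchange 1.

If Exchange 1 has fewer than $k$ competing bids, it reports all of them. Any function of a missing report is set to zero. The feedback studied in [20] is the case $k=1$.

**Assumption 1** (Random routing)**.** *Conditional on the past, on step 1, and on the DSP's randomization, each competing bid enters Exchange 1 independently with probability $p\in(0,1)$.*

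Some link between the exchanges is necessary, since otherwise Exchange 1 might receive only bids of zero. Si et al. [20] assume that the highest bids inside and outside Exchange 1 are conditionally independent. We do not assume this.

A policy $\pi$ maps $(x,u)$ to a bid in $[0,u]$, and we write $\pi_t=\pi(X_t,U_t)$. For a finite class $\Pi$, the regret is

$$R_T=\max_{\pi\in\Pi}\ \mathbb E\sum_{t=1}^T\big(S_t(\pi_t)-S_t(b_t)\big).$$

The minimax regret is $R_T^*=\sup_\Pi\inf_{\text{algorithm}}\sup_{\text{environment}}R_T$, where $\Pi$ ranges over classes with $|\Pi|\le e^d$. The share is known except in Section 3.3.

Throughout, $T\ge8$, $L=\log T$, $L\le d\le T$, and

$$q=1-p,\qquad \gamma=\max\{1,q/p\},\qquad \alpha=\frac{2\gamma-1}{3\gamma-1}.$$

This $\alpha$ equals the exponent in the abstract. Positive constants $c,C$ depend only on the share, or on its given lower bound, and may change between occurrences. We write $\mathbb E_t$ for expectation conditional on the past and on step 1 of round $t$.

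## 3 The Rank-corrected Algorithm

We first express the overall highest bid approximately through the reported bids. We then combine this expression with the win/loss labels, and finally remove the need to know $p$. Reports can always be discarded, so we take $k$ finite in this section.

### 3.1 Weighting the Reported Bids

For $w\in\mathbb R^k$ and $i\ge1$, define

$$\beta_i(w)=\sum_{j\le\min\{i,k\}}w_j\binom{i-1}{j-1}p^jq^{i-j}-\mathbb I\{i=1\}.$$

**Lemma 1.** *Under Assumption 1, every function $f$ on $[0,1]$ satisfies*

$$\mathbb E_t\sum_{j=1}^k w_jf(Y_{t,j})=f(V_{t,1})+\sum_{i=1}^{n_t}\beta_i(w)f(V_{t,i}).$$

*Proof.* Break ties by index. The $i$th bid overall is the $j$th bid in Exchange 1 if it enters that exchange together with exactly $j-1$ of its predecessors. This has probability $\binom{i-1}{j-1}p^jq^{i-j}$. □

**Definition 1** (Valid weights)**.** A vector $w$ is $(A,\delta)$-valid if

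$$\|w\|_1\le A,\qquad \sum_{i\ge1}|\beta_i(w)|\le\delta,\qquad \sum_{i\ge1}\max\{-\beta_i(w),0\}\le 1/T.$$

The last condition makes the error essentially one-sided, so that no policy will be undervalued. For example, $w=(1/p,0,\dots,0)$ is $(1/p,q/p)$-valid. The infinite alternating sequence $w_j=p^{-1}(-q/p)^{j-1}$ has no error, but it grows exponentially when $p<1/2$. The next result trades error against size.

**Proposition 1.** *Fix $p_0\in(0,1)$ and compute $\gamma$ from $p_0$. There is a constant $C_1\ge1$, depending only on $p_0$, with the following property. For every share $p\ge p_0$, every $\lambda\in[1,L]$ and every $k\ge C_1L$, there is an explicit $(A,\delta)$-valid vector with*

$$A=C_1L^2e^{C_1L^2/k}\,e^{(\gamma-1)\lambda},\qquad \delta=C_1Le^{-\lambda}.$$

### 3.2 Online Optimization

In round $t$, the DSP holds a distribution $P_t$ over finitely many experts, and expert $a$ recommends a bid $b_t(a)\in[0,U_t]$. For now, the experts are the policies. Let $G_t(b)=P_t\{a:b_t(a)\le b\}$.

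Sort the experts by increasing bid and assign them consecutive subintervals of $(0,1]$, open on the left, of lengths $P_t(a)$. The DSP draws $\xi_t$ uniformly from $(0,1]$ and follows the expert whose interval contains it. Thus

$$b_t\ge v\iff \xi_t>G_t(v-).\tag{1}$$

For a bandwidth $h>0$, define

$$\Lambda_t(b,v)=\mathbb I\{v\le b\}\left(1-\frac{G_t(b)-G_t(v-)}{h}\right)_+ .$$

We estimate the surplus of a bid $b\in[0,U_t]$ by

$$\hat S_t(b;w)=(U_t-b)\left[\frac{I_t}{h}\,\mathbb I\{G_t(b)-h<\xi_t\le G_t(b)\}+\sum_{j=1}^kw_j\Lambda_t(b,Y_{t,j})\right].\tag{2}$$

The first term in brackets averages the outcome over the quantiles just below $b$. Its mean falls short of $\mathbb I\{b\ge V_{t,1}\}$ by exactly $\Lambda_t(b,V_{t,1})$. The second term estimates this shortfall through Lemma 1. Each competing bid affects the correction only for experts of total probability at most $h$, which reduces both its bias and its variance.

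**Lemma 2.** *Under Assumption 1, let $w$ be $(A,\delta)$-valid and let $h\le1/A$. Then*

*(i) $\mathbb E_t\hat S_t(b;w)\ge S_t(b)-1/T$ for every $b\in[0,U_t]$;*

*(ii) $\sum_aP_t(a)\,\big|\mathbb E_t\hat S_t(b_t(a);w)-S_t(b_t(a))\big|\le\delta h$;*

*(iii) $|\hat S_t(b;w)|\le2/h$ and $\sum_aP_t(a)\,\mathbb E_t\big[\hat S_t(b_t(a);w)^2\big]\le4/h$.*

**Algorithm 1** Rank-corrected bidding

1. **Input:** a class $\Pi$, weights $w$, a bandwidth $h$ and a learning rate $\eta$.
2. In round $t$, set $P_t(\pi)\propto\exp\big(\eta\sum_{s<t}\hat S_s(\pi_s;w)\big)$.
3. Observe $(X_t,U_t)$, draw $\xi_t$, and bid as described above.
4. Observe $I_t$ and the reports, and compute $\hat S_t(\pi_t;w)$ for every $\pi\in\Pi$.

**Theorem 1.** *Suppose Assumption 1 holds, $w$ is $(A,\delta)$-valid, and $h\le1/A$. Algorithm 1 with $\eta=\frac12\sqrt{dh/T}$ satisfies*

$$R_T\le4\sqrt{dT/h}+T\delta h+1.\tag{3}$$

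*In particular, let $k\ge C_1L$ and take the weights of Proposition 1 with $p_0=p$ and*

$$\lambda=1+\frac{\log(T/d)}{3\gamma-1}.\tag{4}$$

*Then $h=1/A$ gives*

$$R_T\le C\,L\,e^{CL^2/k}\;T^\alpha d^{1-\alpha}.$$

**Remark 1:** At any depth, the weights $(1/p,0,\dots,0)$ and the bandwidth $h=p(d/T)^{1/3}$ give $R_T\le CT^{2/3}d^{1/3}$ in (3).

### 3.3 Unknown Share

A DSP does not see the bids outside its exchange, so it may not know $p$. It can nevertheless test a candidate weight vector by comparing the surplus credited to the experts with the surplus actually earned. We use these tests to learn the weights directly.

Suppose only that $p\ge p_0$, and compute $\gamma$ and $\alpha$ from $p_0$. Keep $k=\lceil C_1L^2\rceil$ reports. Take $A$ and $\delta$ from Proposition 1 with $\lambda$ as in (4), and set

$$B=\lceil1+k\log_2(1+T^2)\rceil,\qquad h=\frac1{3k\sqrt B\,A},\qquad d'=d+\log(2k),$$

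$$\eta=\tfrac12\sqrt{d'h/T},\qquad D=24\sqrt{d'T/h}+T\delta h.$$

**Algorithm 2** Rank-corrected bidding with an unknown share

1. **Input:** a class $\Pi$ and a lower bound $p_0$. Start with an empty list of pairs $(g,y)\in\mathbb R^k\times\mathbb R$.
2. Begin an epoch. With sums taken over the list, define
$$Q(w)=\frac{\|w\|_2^2}{A^2}+\sum\frac{(\langle g,w\rangle-y)^2}{D^2},\qquad H=\frac{\mathrm{Id}}{A^2}+\sum\frac{gg^\top}{D^2}.$$
3. Let $\hat w$ minimize $Q$. Let $w^{(1)},\dots,w^{(2k)}$ be the vectors $\hat w\pm\sqrt{kB}\,H^{-1/2}\mathbf e_j$, $j\le k$.
4. Run Algorithm 1 afresh on the experts $(\pi,i)\in\Pi\times\{1,\dots,2k\}$. Expert $(\pi,i)$ bids $\pi_t$ and is credited $\hat S_t(\pi_t;w^{(i)})$. Let $i_t$ be the index of the expert followed.
5. For each $i$, maintain the affine function of $w$
$$\langle g_i,w\rangle-y_i=\sum_{t\text{ in this epoch}}\Big[\sum_\pi P_t(\pi,i)\hat S_t(\pi_t;w)-S_t(b_t)\mathbb I\{i_t=i\}\Big].\tag{5}$$
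6. As soon as $\langle g_i,w^{(i)}\rangle-y_i>3\sqrt{kB}\,D$ for some $i$, add one such pair $(g_i,y_i)$ to the list and return to step 2.

**Theorem 2.** *Suppose Assumption 1 holds with an unknown $p\ge p_0$, and the depth is at least $\lceil C_1L^2\rceil$. With $\alpha$ computed from $p_0$, Algorithm 2 satisfies*

$$R_T\le C\,L^{11}\,T^\alpha d^{1-\alpha}.$$

In particular, knowing that the share is at least one half is enough for regret $\sqrt{dT}$ up to logarithmic factors.

## 4 Limits of Exchange Feedback

**Theorem 3.** *Under Assumption 1, the following bounds hold even if the rounds are i.i.d. and $U_t\equiv1$.*

*(a) For every depth, including $k=\infty$, we have $R_T^*\ge c\,L^{-3/2}\,T^\alpha d^{1-\alpha}$.*

*(b) For every finite depth, we have $R_T^*\ge c\,(q^k/k)\,L^{-1/3}\,T^{2/3}d^{1/3}$.*

The proof makes one of many equally good bids slightly better, by moving some competitors from a higher price down to that bid. We choose the distribution of the number of competitors who move so that the reports barely change.

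For a signed measure $\nu$ on $\{1,2,\dots\}$, let

$$\bar\nu(j)=\sum_{n\ge1}\nu(n)\,\mathbb P\big(\min\{\mathrm{Bin}(n,p),k\}=j\big).$$

**Definition 2** (Hidden perturbation)**.** A $(\theta,\varepsilon)$-perturbation consists of a probability distribution $\mu$ and a signed measure $\sigma$ on $\{1,2,\dots\}$ such that

$$|\sigma(n)|\le\mu(n)\ \text{ for all }n,\qquad \sum_n\sigma(n)=\theta>0,\qquad |\bar\sigma(j)|\le\varepsilon\bar\mu(j)\ \text{ for all }j\ge1.$$

Multiplying $\sigma$ by a number in $(0,1]$ multiplies both $\theta$ and $\varepsilon$ by that number.

**Lemma 3.** *(a) For every $\lambda\ge1$ and $k\le\infty$, there is a perturbation with $e^{-\lambda}/(2\lambda)\le\theta\le e^{-\lambda}$ and $\varepsilon\le Ce^{-\gamma\lambda}$.*

*(b) For every finite $k$, there is a perturbation with $\theta\ge q^k/(3ek)$ and $\varepsilon=0$.*

Combining the upper and lower bounds gives the main characterization.

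**Corollary 1.** *Under Assumption 1, if $k\ge C_1L^2$, then*

$$c\,L^{-3/2}\,T^\alpha d^{1-\alpha}\le R_T^*\le C\,L\,T^\alpha d^{1-\alpha}.$$

*Consider also a DSP with value 1 and no features that competes with all fixed bids in $[0,1]$. For fixed $p$ and $T\to\infty$, its minimax regret is $T^{\alpha+o(1)}$ if $k/\log T\to\infty$, and $T^{2/3+o(1)}$ if $k/\log T\to0$.*

**Remark 2:** The hard instances have tied, and hence strongly correlated, competitors. Their expected number is $O(\log T)$ in Theorem 3(a) and at most $k+1$ in Theorem 3(b). We do not claim these lower bounds for independent bidders or for a bounded number of bidders.

## 5 Online Experiments and Offline Logs

Now suppose the rounds are i.i.d., and write $S(\pi)=\mathbb E S_t(\pi_t)$. After $T$ auctions, the DSP selects a policy $\hat\pi\in\Pi$ to deploy. Its *selection loss* is $\max_{\pi\in\Pi}S(\pi)-\mathbb E S(\hat\pi)$.

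In an *online experiment*, the DSP chooses its $T$ bids adaptively. With *offline logs*, those bids come from a fixed deterministic policy, as in the training data of [20].

**Theorem 4.** *Suppose Assumption 1 holds with known $p$, the rounds are i.i.d., and $k\ge C_1L^2$. Over classes with $|\Pi|\le e^d$, the minimax selection loss is*

$$(d/T)^{\gamma/(3\gamma-1)}\ \text{ for online experiments},\qquad (d/T)^{1/(2\gamma)}\ \text{ for offline logs},$$

*each up to a factor between $cL^{-3/2}$ and $CL^2$. Both offline bounds hold for every choice of the logging policy.*

Up to logarithmic factors, accuracy $\Delta$ therefore requires $d\,\Delta^{-(3-1/\gamma)}$ auctions online and $d\,\Delta^{-2\gamma}$ auctions offline. The difference between the exponents is $(2\gamma-1)(\gamma-1)/\gamma$, which vanishes exactly when $p\ge1/2$.

For $p<2/5$, the offline exponent exceeds 3. Logs with deep reports are then less efficient than an experiment with a single report (Remark 1). Even so, adding the deep reports to the experiment lowers its exponent for every $p>0$.

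## 6 Conclusion

Under random routing, the value of an exchange's feedback is governed by its share and its depth. Reports of sublogarithmic depth leave the regret exponent at $2/3$. With superlogarithmic depth, the exponent is $(2-3p)/(3-4p)$ until the share reaches one half, and $1/2$ from there on.

We have not determined the exponent when the depth is a constant multiple of $\log T$, or the sharp logarithmic factors. Our algorithms enumerate the policy class, and the model has no campaign budget. Efficient implementations, budgets, and routing probabilities that depend on the bid are natural next questions.

## Appendix A Proofs

We use three standard facts.

(F1) If $|z|<1$, then $\operatorname{Re}\frac1{1-z}>\frac12$. If a function is analytic and bounded by $M$ on $|z|<\rho$, then its $j$th Taylor coefficient has modulus at most $M\rho^{-j}$.

(F2) Run exponential weights on $n$ experts from the uniform distribution, with gains $u_t(a)\le1/\eta$. The inequality $e^x\le1+x+x^2$ for $x\le1$ gives, for every expert $a$,

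$$\sum_tu_t(a)-\sum_t\langle P_t,u_t\rangle\le\frac{\log n}\eta+\eta\sum_t\langle P_t,u_t^2\rangle .$$

(F3) (Freedman [9].) Suppose martingale differences are bounded in absolute value by $M$, and their conditional variances sum to at most $v$. Then their sum exceeds $x$ in absolute value with probability at most $2\exp\big(-x^2/(2v+2Mx/3)\big)$.

### Appendix A.1 Proofs of Results in Section 3

*Proof of Proposition 1.* Let $C_0$ be a large constant depending only on $\gamma$, and assume $k\ge C_0L$. Set

$$s=\max\{1/L,\;C_0L/k\}\le1,\qquad \rho=1+s,\qquad r=q+p/\rho\in[1/2,1).$$

Define an infinite sequence $(w_j)$ by

$$M(x)=x\left[1-\exp\Big(\frac{-2\lambda}{1-rx}\Big)+\frac{e^{-\lambda}}{1-rx}\right],\qquad W(y)=M\Big(\frac y{p+qy}\Big)=\sum_{j\ge1}w_jy^j .$$

(1) *The error.* We have

$$\sum_{i\ge j}\binom{i-1}{j-1}p^jq^{i-j}x^i=\Big(\frac{px}{1-qx}\Big)^j.\tag{A.1}$$

The maps $x\mapsto px/(1-qx)$ and $y\mapsto y/(p+qy)$ are inverse to each other. Hence the untruncated sequence satisfies

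$$\sum_{i\ge1}\beta_ix^i=M(x)-x=x\left[\frac{e^{-\lambda}}{1-rx}-\exp\Big(\frac{-2\lambda}{1-rx}\Big)\right].$$

By (F1), the last exponential is bounded by $e^{-\lambda}$ on $|x|<1/r$. Its $n$th coefficient therefore has modulus at most $e^{-\lambda}r^n$, which is the $n$th coefficient of the first term in brackets. Thus every $\beta_i\ge0$. Evaluating at $x=1$, and using $1-r=ps/\rho$ and $1/p\le2\gamma$, we get

$$\sum_i\beta_i\le\frac{e^{-\lambda}}{1-r}\le4\gamma Le^{-\lambda}.$$

(2) *The size.* For $x=y/(p+qy)$, put

$$\zeta=\frac1{1-rx}=\frac{1+\rho q/p}{1-y/\rho}-\frac{\rho q}p .$$

Then

$$W(y)=\frac1r\Big(1-\frac1\zeta\Big)\big(1-e^{-2\lambda\zeta}\big)+\frac{e^{-\lambda}y}{p(1-y/\rho)}.\tag{A.2}$$

The first term is entire in $\zeta$, so it is analytic on $|y|<\rho$. On this disk, (F1) gives $\operatorname{Re}\zeta\ge(1-\rho\gamma)/2$. With $\Gamma=e^{\lambda(\rho\gamma-1)}\ge1$, it follows that

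$$|1-e^{-2\lambda\zeta}|\le2\Gamma,\qquad \Big|\frac{1-e^{-2\lambda\zeta}}\zeta\Big|=\Big|\int_0^{2\lambda}e^{-u\zeta}\,du\Big|\le2\lambda\Gamma .$$

The first term of (A.2) is therefore bounded by $8\lambda\Gamma$. The $j$th coefficient of the second term is at most $2\gamma\rho^{-j}$. Hence $|w_j|\le10\gamma\lambda\Gamma\rho^{-j}$, and

$$\sum_{j\ge1}|w_j|\le10\gamma L^2\Gamma,\qquad \Gamma\le\exp\big((\gamma-1)\lambda+\gamma+\gamma C_0L^2/k\big).$$

(3) *Truncation.* Since $\Gamma\le T^{2\gamma}$ and $\rho^{-k}\le2^{-sk}\le2^{-C_0L}$, a large enough $C_0$ gives

$$\sum_{j>k}|w_j|\le10\gamma L^2T^{2\gamma}2^{-C_0L}\le1/T.$$

By (A.1) at $x=1$, discarding these weights changes $(\beta_i)$ by at most $1/T$ in $\ell^1$. As $1/T\le e^{-\lambda}$, the vector $(w_1,\dots,w_k)$ is $(A,\delta)$-valid for a large enough $C_1$. □

*Proof of Lemma 2.* Write $V=V_{t,1}$. By (1), the first term in the brackets of (2) has conditional mean

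$$\frac1h\,\mathrm{Leb}\Big((G_t(V-),1]\cap(G_t(b)-h,G_t(b)]\Big).$$

This is zero if $V>b$, and it is $\min\{1,(G_t(b)-G_t(V-))/h\}$ otherwise. In both cases it equals $\mathbb I\{V\le b\}-\Lambda_t(b,V)$. Lemma 1 now gives

$$\mathbb E_t\hat S_t(b;w)-S_t(b)=(U_t-b)\sum_{i\le n_t}\beta_i(w)\Lambda_t(b,V_{t,i}).\tag{A.3}$$

Since $0\le\Lambda_t\le1$, this proves (i).

Next, for every $v$,

$$\sum_aP_t(a)\Lambda_t(b_t(a),v)\le h.\tag{A.4}$$

Indeed, if the sum is nonzero, let $b'$ be the largest recommended bid with $\Lambda_t(b',v)>0$. All contributing experts bid in $[v,b']$, and this interval has probability $G_t(b')-G_t(v-)<h$. Equations (A.3) and (A.4) prove (ii).

For (iii), each of the two terms in the brackets of (2) has absolute value at most $1/h$. The first is nonzero with probability at most $h$, so its second moment is at most $1/h$. The square of the second is at most $A\sum_j|w_j|\Lambda_t(b,Y_{t,j})$. By (A.4), its $P_t$-average is at most $A^2h\le1/h$. Now apply $(x+y)^2\le2x^2+2y^2$. □

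*Proof of Theorem 1.* If $hT<d$, then (3) follows from $R_T\le T$. Otherwise $\eta|\hat S_t|\le1$, so (F2) applies. Take expectations, use Lemma 2, and note that $\mathbb E_tS_t(b_t)=\sum_\pi P_t(\pi)S_t(\pi_t)$. This gives

$$R_T\le\frac d\eta+\frac{4\eta T}h+T\delta h+1,$$

which is (3). The choice (4) lies in $[1,L]$ and satisfies

$$\sqrt{dT\,e^{(\gamma-1)\lambda}}=e^{(\gamma-1)/2}\,T^\alpha d^{1-\alpha},\qquad Te^{-\gamma\lambda}\le T^\alpha d^{1-\alpha}.\tag{A.5}$$

Since $\delta/A\le e^{-\gamma\lambda}$, substituting $h=1/A$ into (3) finishes the proof. □

*Proof of Theorem 2.* We show that $R_T\le10(kB)^{3/2}D$. We may assume $d'\le hT$, since otherwise $D\ge T$. Let $w^*$ be the valid vector that Proposition 1 provides for the true share, and write $\|w\|_H^2=w^\top Hw$.

(1) *The true weights pass every test.* Let $Z_{t,i}$ be the summand in (5) at $w=w^*$. Lemma 2 gives

$$|\mathbb E_tZ_{t,i}|\le\delta h,\qquad |Z_{t,i}|\le3/h,\qquad \mathbb E_tZ_{t,i}^2\le10/h.$$

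On a fixed time interval, apply (F3) to $Z_{t,i}-\mathbb E_tZ_{t,i}$ with $M=6/h$, $v=10T/h$ and $x=24\sqrt{d'T/h}\le24T$. The failure probability is at most $2e^{-4d'}\le2(2kT)^{-4}$. Take a union bound over the $2k$ indices and at most $T^2$ intervals. With probability at least $1-T^{-2}$,

$$|\langle g_i,w^*\rangle-y_i|\le D\quad\text{for all }i\text{ at all times.}\tag{A.6}$$

Steps (2) to (4) take place on this event.

(2) *The candidates surround $w^*$.* Consider an epoch that begins with at most $B-1$ stored pairs. Then

$$\|w^*-\hat w\|_H^2=Q(w^*)-Q(\hat w)\le B.$$

Thus $\|H^{1/2}(w^*-\hat w)\|_1\le\sqrt{kB}$, so $w^*$ lies in the convex hull of the candidates. Moreover, since $H\succeq\mathrm{Id}/A^2$,

$$\|w^{(i)}-w^*\|_H\le2\sqrt{kB},\qquad \|w^{(i)}\|_2\le3\sqrt{kB}\,A=\frac1{\sqrt k\,h}.\tag{A.7}$$

(3) *There are at most $B$ epochs.* Suppose such an epoch ends with index $i$. By (A.6),

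$$\langle g_i,w^{(i)}-w^*\rangle>2\sqrt{kB}\,D.$$

By (A.7), we get $\|g_i\|_{H^{-1}}>D$, so storing this pair at least doubles $\det H$.

By (A.4), each coordinate of a stored vector lies between zero and $h$ times the length of its epoch. The squared norms of the stored vectors therefore sum to at most $kh^2T^2$. After $\ell$ pairs have been stored,

$$2^\ell\le\det(A^2H)\le\big(\operatorname{tr}(A^2H)/k\big)^k\le(1+T^2)^k,$$

where we used $Ah\le1\le D$. Hence $\ell\le B-1$. By induction, step (2) applies to every epoch, and there are at most $B$ epochs.

(4) *Regret within an epoch.* By (A.7) and Cauchy–Schwarz,

$$\Big(\sum_jw^{(i)}_j\Lambda_t(b,Y_{t,j})\Big)^2\le\frac1{kh^2}\sum_j\Lambda_t(b,Y_{t,j}).$$

Consequently, all credited gains are at most $2/h\le1/\eta$ in absolute value. By (A.4), the $P_t$-average of their squares is at most $2E_t+2/h$, where

$$E_t=\sum_{\pi,i}P_t(\pi,i)\hat S_t(\pi_t;0)^2 .$$

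The $P_t$-average credited gain, summed over the epoch, exceeds the realized surplus by $\sum_i(\langle g_i,w^{(i)}\rangle-y_i)$. This is at most $6k\sqrt{kB}\,D+2/h$, because no test failed before the epoch's last round.

The estimate is affine in $w$, and $w^*$ is in the convex hull of the candidates. Therefore (F2) gives, for every $\pi$,

$$\sum_{t\text{ in epoch}}\big(\hat S_t(\pi_t;w^*)-S_t(b_t)\big)\le\frac{d'}\eta+6k\sqrt{kB}\,D+\frac2h+\eta\sum_{t\text{ in epoch}}\Big(2E_t+\frac2h\Big).$$

(5) *Conclusion.* Sum over the epochs. Outside the event (A.6), the total on the left is at most $2T/h\le2T^2$. Unconditionally, $E_t\ge0$ and $\mathbb E[E_t]\le1/h$. Taking expectations and using Lemma 2(i), we obtain

$$R_T\le B\Big(\frac{d'}\eta+6k\sqrt{kB}\,D+\frac2h\Big)+\frac{4\eta T}h+3\le10(kB)^{3/2}D.$$

Finally, $kB\le CL^5$, $d'\le Cd$, and $1/h\le CL^{11/2}e^{(\gamma-1)\lambda}$. By (A.5), $D\le CL^{11/4}T^\alpha d^{1-\alpha}$, and the theorem follows. □

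### Appendix A.2 Proofs of Results in Section 4

*Proof of Lemma 3.* (a) If $p\ge1/2$, let $\mu$ be the point mass at 1 and let $\sigma=e^{-\lambda}\mu$.

Now let $p<1/2$. It suffices to treat $k=\infty$, since merging the outcomes $j\ge k$ preserves the inequality $|\bar\sigma|\le\varepsilon\bar\mu$. Put $r=\lambda/(\lambda+1)$ and

$$f(z)=\exp\Big(-\lambda\,\frac{1+rz}{1-rz}\Big)=\sum_{n\ge0}f_nz^n .$$

By (F1), $|f|\le1$ on $|z|<1/r$, so $|f_n|\le r^n$. For $n\ge1$, define $\mu(n)=r^n/\lambda$ and $\sigma(n)=-f_n/\lambda$. Then $\mu$ is a probability distribution, $|\sigma|\le\mu$, and

$$\theta=\frac{f(0)-f(1)}\lambda=\frac{e^{-\lambda}(1-e^{-2\lambda^2})}\lambda$$

lies in the required range.

Let $\kappa=rp/(1-rq)$, so that $1-r(q+pz)=(1-rq)(1-\kappa z)$. The generating function of $\mathrm{Bin}(n,p)$ is $(q+pz)^n$. Hence, for $j\ge1$,

$$\bar\mu(j)=\frac{\kappa^j}{\lambda(1-rq)},\qquad \bar\sigma(j)=-\frac1\lambda\,[z^j]f(q+pz).$$

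On $|z|<1/\kappa$, (F1) gives

$$|f(q+pz)|\le\exp\Big(-\frac{\lambda rq}{1-rq}\Big)=\exp\Big(-\gamma\lambda+\frac{\gamma\lambda}{\lambda p+1}\Big)\le e^{\gamma/p}e^{-\gamma\lambda}.$$

The coefficient bound in (F1) now yields $|\bar\sigma(j)|\le e^{\gamma/p}e^{-\gamma\lambda}\bar\mu(j)$.

(b) Put $r=k/(k+1)$ and

$$f(z)=(1-z)\Big(\frac{rq-rz}{1-r^2qz}\Big)^k=\sum_{n\ge0}f_nz^n .$$

The fraction is an automorphism of the unit disk evaluated at $rz$. Thus $|f|\le3$ on $|z|<1/r$, and $|f_n|\le3r^n$. For $n\ge1$, define $\mu(n)=r^n/k$ and $\sigma(n)=-f_n/(3k)$. Then $|\sigma|\le\mu$ and

$$\theta=\frac{f(0)-f(1)}{3k}=\frac{(rq)^k}{3k}\ge\frac{q^k}{3ek}.$$

The function $f(q+pz)$ has a zero of order $k$ at $z=0$, so $\bar\sigma(j)=0$ for $1\le j<k$. Its remaining coefficients sum to $f(1)=0$, so $\bar\sigma(k)=0$ too. □

We next construct the hard environments. Fix a $(\theta,\varepsilon)$-perturbation with $\varepsilon\le1/2$ and an integer $K$ with $2\le K\le T$. Set

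$$m=\lfloor d/L\rfloor,\qquad N=T/m,\qquad a_l=\frac l{K+l}\quad(0\le l\le2K).$$

Then $1\le N\le\min\{T,2TL/d\}$. The rounds are i.i.d., $U_t=1$, and $X_t$ is uniform on $\{1,\dots,m\}$. Under the *baseline law*, the competing bids are as follows.

- With probability $1/4$, a single competitor bids 0.
- With probability $1/4$, a single competitor bids 1.
- For each $1\le l\le2K$ and $n\ge1$, with probability $\mu(n)/(4K)$, there are exactly $n$ competitors and all bid $a_l$.

For $1\le i\le K$, *law $i$* replaces $\mu$ by $\mu+\sigma$ at price $a_i$, and by $\mu-\sigma$ at price $a_{i+1}$. Each feature value $x$ is assigned its own law $i(x)$, chosen independently and uniformly before the first round. Let $\Pi$ consist of all maps from the features to $\{a_1,\dots,a_K\}$. Then $|\Pi|=K^m\le e^d$.

Under the baseline law, the bid $a_l$ wins with probability $(K+l)/(4K)$. It earns $1/4$ in expectation, and no bid earns more. Law $i$ raises the winning probability by $\theta/(4K)$ on $J_i=[a_i,a_{i+1})$ and leaves it unchanged elsewhere. Thus $a_i$ is optimal under law $i$. Since $a_i\le1/2$, every bid outside $J_i$ loses at least $\theta/(8K)$ relative to it.

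**Lemma A4.** *Suppose that*

$$N\Big(\frac{2\varepsilon^2}K+\frac{\theta^2}{K^3}\Big)\le\frac q8.\tag{A.8}$$

*Then any rule that names a bid for each feature after at most $T$ rounds loses at least $\theta/(32K)$ relative to the best policy, on average over the environments. If the bids in those rounds come from a fixed deterministic policy, the same conclusion holds with $K=4$ and with (A.8) replaced by $N\varepsilon^2\le1/2$.*

*Proof.* We first compare one round of feedback at bid $b$ under the baseline law and under law $i$. We bound the Kullback–Leibler divergence by the $\chi^2$ divergence, with law $i$ in the denominator.

A nonempty report reveals the common competing bid, and so it determines the win/loss label. The only such outcomes whose probabilities change are $j\ge1$ copies of $a_i$ or of $a_{i+1}$. Their probabilities change from $\bar\mu(j)/(4K)$ to $(\bar\mu(j)\pm\bar\sigma(j))/(4K)$. Since $\varepsilon\le1/2$, they contribute at most $\varepsilon^2/K$.

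The remaining outcomes are an empty report with a win and an empty report with a loss. If $b\notin J_i$, the changes at $a_i$ and $a_{i+1}$ cancel. If $b\in J_i$, each of the two probabilities changes by $|\bar\sigma(0)|/(4K)$, where

$$|\bar\sigma(0)|=\Big|\theta-\sum_{j\ge1}\bar\sigma(j)\Big|\le\theta+\varepsilon.$$

In that case both probabilities are at least $q/4$, because of the unreported single bids at 0 and at 1. The one-round divergence is therefore at most

$$\frac{\varepsilon^2}K+\frac{\theta^2+\varepsilon^2}{qK^2}\,\mathbb I\{b\in J_i\}.\tag{A.9}$$

Now fix a feature $x$ and the laws at all other features. Let $\mathbb P_0$ and $\mathbb P_i$ be the distributions of the interaction when $x$ has the baseline law and law $i$, respectively. Feature $x$ occurs at most $N$ times in expectation, and the intervals $J_i$ are disjoint. The chain rule, (A.9) and (A.8) give

$$\frac1K\sum_{i=1}^K\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{N\varepsilon^2}K+\frac{N(\theta^2+\varepsilon^2)}{qK^3}\le\frac18 .$$

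By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. The bid $\hat b$ named for $x$ thus satisfies

$$\frac1K\sum_{i=1}^K\mathbb P_i(\hat b\in J_i)\le\frac1K+\frac14\le\frac34 .$$

Its average loss is at least $\theta/(32K)$. Averaging over $x$ and over the other laws proves the first claim.

For the second claim, the logged bid at $x$ belongs to at most one of the four intervals. For each other index, (A.9) gives divergence at most $N\varepsilon^2/4\le1/8$, and hence total variation distance at most $1/4$. The average success probability is then at most $\frac14+\frac14\big(1+\frac34\big)<\frac34$, and the same conclusion follows. □

*Proof of Theorem 3.* Applying Lemma A4 to the bid in each round gives $R_T^*\ge T\theta/(32K)$ whenever (A.8) holds. Both choices of $K$ below satisfy $2\le K\le3T^{1/3}\le T$.

(a) Use Lemma 3(a) with

$$\lambda=1+\frac{\log N}{3\gamma-1}\le L,\qquad K=\big\lceil2N^{(\gamma-1)/(3\gamma-1)}\big\rceil .$$

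Then $N\varepsilon^2/K\le C$ and $N\theta^2/K^3\le1$. After multiplying $\sigma$ by a small constant, we have both $\varepsilon\le1/2$ and (A.8). Since $N\le2TL/d$ and $1-\alpha\le1/2$,

$$\frac\theta K\ge\frac cL\,N^{-\gamma/(3\gamma-1)}\ge cL^{-3/2}(d/T)^{1-\alpha}.$$

(b) Use Lemma 3(b), multiply $\sigma$ by $\sqrt q$, and take $K=\lceil2N^{1/3}\rceil$. Now $\varepsilon=0$ and $\theta^2\le q$, so (A.8) holds. Moreover,

$$\frac\theta K\ge c\,\frac{q^k}k\,L^{-1/3}(d/T)^{1/3}.\qquad\square$$

*Proof of Corollary 1.* The first claim combines Theorems 1 and 3(a). For the second, take $d=L$. The hard environments then have a single feature value, so Theorem 3 applies. Rounding a fixed bid up to the grid $\{1/T,2/T,\dots,1\}$ costs at most 1 in total. Theorem 1 and Remark 1, applied to this grid, give the upper bounds. Finally, $e^{CL^2/k}=T^{o(1)}$ if $k/L\to\infty$, and $q^k/k=T^{-o(1)}$ if $k/L\to0$. □

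### Appendix A.3 Proofs of Results in Section 5

*Proof of Theorem 4.* (1) *Online experiments.* Run Algorithm 1 and draw $\hat\pi$ from $T^{-1}\sum_tP_t$. The rounds are i.i.d. and $P_t$ depends only on the past, so the selection loss equals $R_T/T$. Theorem 1 gives the upper bound. The lower bound is Lemma A4 with the parameters used for Theorem 3(a).

(2) *Offline logs, upper bound.* Take the weights of Proposition 1 with $\lambda=1+\log(T/d)/(2\gamma)$. Let $\hat\pi$ maximize

$$\tilde S(\pi)=\frac1T\sum_{t=1}^T(U_t-\pi_t)\sum_{j}w_j\,\mathbb I\{Y_{t,j}\le\pi_t\}.$$

This statistic does not involve the logged bids. Its summands are i.i.d. and lie in $[-A,A]$. By Lemma 1, their mean is within $\delta$ of $S(\pi)$. Hoeffding's maximal inequality gives

$$\mathbb E\max_{\pi\in\Pi}|\tilde S(\pi)-S(\pi)|\le\delta+A\sqrt{\frac{2\log(2|\Pi|)}T}\le CL^2(d/T)^{1/(2\gamma)}.$$

The selection loss is at most twice this quantity.

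(3) *Offline logs, lower bound.* Use Lemma 3(a) with $\lambda=1+\log N/(2\gamma)$, so that $N\varepsilon^2\le C$. Multiply $\sigma$ by a small constant to obtain $\varepsilon\le1/2$ and $N\varepsilon^2\le1/2$. For every logging policy, the second part of Lemma A4 gives selection loss at least

$$\frac\theta{128}\ge\frac cL\,N^{-1/(2\gamma)}\ge cL^{-3/2}(d/T)^{1/(2\gamma)}.\qquad\square$$
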